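# A Short Proof of the Worst-Case Bounds for Selective Sampling Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the expected mistake bounds of Cesa-Bianchi, Gentile and Zaniboni for the first-order and second-order selective sampling Perceptron. The algorithms and the constants are unchanged. For each algorithm we compute the expected number of mistakes exactly, and bring in the comparison vector only at the end. The original second-order proof passes through on-line ridge regression and a separate determinant inequality. We replace both by one observation: in suitable coordinates an update changes a single entry of the weight vector and a single entry of a diagonal matrix. What remains is one line of scalar arithmetic.

## 1 Introduction

This paper concerns on-line binary classification when labels are seen only on request. The learner pays for all of its mistakes, including those it never finds out about. Cesa-Bianchi, Gentile and Zaniboni [3] showed that the Perceptron [14] and the second-order Perceptron [2] can be run in this model by requesting each label with a probability that decreases with the margin. On every sequence of examples, the resulting algorithms satisfy in expectation, for a suitable tuning, the mistake bounds known under full supervision. We reprove both theorems of [3].

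Most of the work lies in the second-order theorem. The argument in [3] attaches a regularized least-squares problem to the updates and quotes Forster's identity [6] for the change in its optimal value. It then converts square losses back into margins, and quotes a log-determinant inequality [1, 2, 6]. The journal version [4] extends the sampling scheme to other additive algorithms. Moroshko and Crammer [11] extend it to drifting targets, again starting from a regression bound. For full supervision, Orabona, Crammer and Cesa-Bianchi [13] avoid regression by combining a general lemma on mirror descent with the Woodbury inversion formula. Theirs is the analysis closest to ours, since their Fenchel conjugate is the quadratic form we track.

The proof below uses no regression problem, regret bound, inversion formula or determinant lemma. The only matrix whose inverse and determinant we compute is $\mathrm{diag}(d,1,\dots,1)$. The first-order theorem already had a short proof, and there the gain is smaller: the comparison vector drops out of the trial-by-trial argument, which leaves an exact formula for the expected number of mistakes.

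Several ideas are borrowed. Weighting updates by inverse query probabilities is taken from [3], which builds on [5]. Following the norm of the weight vector and comparing at the end is Novikoff's method [12]; see [10] for the nonseparable case. Pairing a quadratic form with a log-determinant is standard (e.g., [1, 2, 7]). Our change of coordinates is the one used in the textbook analysis of the ellipsoid method [8]. Whitening also motivates the algorithm of [2], and the invariance of second-order updates is studied in [9]. Our contribution is the proof obtained by combining these ideas.

## 2 Preliminaries, notation

Fix any sequence of examples $(x_1,y_1),\dots,(x_T,y_T)$, with $x_t\in\mathbb R^n\setminus\{0\}$ and $y_t\in\{-1,+1\}$. Write $\hat x_t=x_t/\|x_t\|$ and $z_t=y_t\hat x_t$.

In trial $t$ each algorithm computes a margin $r_t$ and predicts $\mathrm{SGN}(r_t)$, with any fixed convention at zero. It then tosses a coin $Z_t\in\{0,1\}$ of bias $p_t>0$ and queries $y_t$ if $Z_t=1$. All expectations refer to these coins. Let $M_t$ indicate a mistake in trial $t$, and let $M=\sum_t M_t$.

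An *update* occurs when $M_tZ_t=1$. We denote the set of update trials by $\mathcal U$ and its size by $N$. For $t\in\mathcal U$ we have $y_tr_t=-|r_t|$. Both algorithms start from the zero vector and add $z_t$ to it at each update, so their final vector is $v_T=\sum_{t\in\mathcal U}z_t$. A comparison vector $u\in\mathbb R^n$ at margin $\gamma>0$ is charged its scaled hinge loss on the updates,
$$L_\gamma(u)=\frac1\gamma\sum_{t\in\mathcal U}\max\{0,\ \gamma-u^\top z_t\}.$$

Two facts are common to both proofs. First, $Z_1,\dots,Z_{t-1}$ determine $M_t$ and $p_t$, and given them $Z_t$ has mean $p_t$. Hence $\mathbb E[M_tZ_t/p_t]=\mathbb E M_t$ and $\mathbb EZ_t=\mathbb Ep_t$. Summing over $t$,
$$\mathbb E M=\mathbb E\sum_{t\in\mathcal U}\frac1{p_t},\qquad\qquad \mathbb E\sum_{t=1}^T Z_t=\sum_{t=1}^T\mathbb E p_t. \tag{1}$$
The second equality is the statement about labels in both theorems.

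Second, for every $c>0$ and every positive definite matrix $A$, every run satisfies
$$2cN-v_T^\top A^{-1}v_T\ \le\ 2c\,L_\gamma(u)+\frac{c^2}{\gamma^2}\,u^\top Au. \tag{2}$$
To see this, put $w=cu/\gamma$. The definition of $L_\gamma$ gives $cN\le cL_\gamma(u)+w^\top v_T$. Expanding $\|A^{1/2}w-A^{-1/2}v_T\|^2\ge0$ gives $2w^\top v_T-v_T^\top A^{-1}v_T\le w^\top Aw$. Together these yield (2).

## 3 The algorithms and their analysis

We begin with the first-order algorithm of [3], shown in Figure 1.

> **Parameter:** $b>0$. Start from $v_0=0$. In trial $t$:
>
> 1. Predict the sign of $r_t=v_{t-1}^\top\hat x_t$.
> 2. Query $y_t$ with probability $p_t=b/(b+|r_t|)$.
> 3. If a query reveals a mistake, set $v_t=v_{t-1}+z_t$. Otherwise set $v_t=v_{t-1}$.

Figure 1: First-order selective sampling.

**Theorem 1** ([3, Theorem 1]) *On any sequence of examples, the algorithm in Figure 1 satisfies*
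$$\mathbb EM\le\inf_{\gamma>0}\ \inf_{u\in\mathbb R^n}\left(\frac{2b+1}{2b}\,\mathbb E L_\gamma(u)+\frac{(2b+1)^2}{8b}\,\frac{\|u\|^2}{\gamma^2}\right),$$
*and queries $\sum_t\mathbb Ep_t$ labels in expectation.*

*Proof.* At an update, $\|v_t\|^2=\|v_{t-1}\|^2-2|r_t|+1$, that is,
$$2b/p_t=2b+1+\|v_{t-1}\|^2-\|v_t\|^2.$$
The vector changes only at updates, so the sum over $\mathcal U$ telescopes. By (1),
$$2b\,\mathbb EM=\mathbb E\left[(2b+1)N-\|v_T\|^2\right]. \tag{3}$$
Apply (2) with $A=I$ and $c=b+\frac12$, and divide by $2b$. $\square$

The second-order algorithm of [3], shown in Figure 2, also stores a positive definite matrix $A_t$. The role of $\|v_t\|^2$ is now played by $Q_t=v_t^\top A_t^{-1}v_t$.

> **Parameter:** $b>0$. Start from $v_0=0$ and $A_0=I$. In trial $t$:
>
> 1. Predict the sign of $r_t=v_{t-1}^\top(A_{t-1}+\hat x_t\hat x_t^\top)^{-1}\hat x_t$.
> 2. With $d_t=1+\hat x_t^\top A_{t-1}^{-1}\hat x_t$, query $y_t$ with probability $p_t=b/(b+|r_t|+\frac12d_tr_t^2)$.
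> 3. If a query reveals a mistake, set $v_t=v_{t-1}+z_t$ and $A_t=A_{t-1}+z_tz_t^\top$. Otherwise leave both unchanged.

Figure 2: Second-order selective sampling. Note that $z_tz_t^\top=\hat x_t\hat x_t^\top$.

**Theorem 2** ([3, Theorem 2]) *On any sequence of examples, the algorithm in Figure 2 satisfies*
$$\mathbb EM\le\inf_{\gamma>0}\ \inf_{u\in\mathbb R^n}\left(\mathbb EL_\gamma(u)+\frac b{2\gamma^2}\,u^\top\mathbb E[A_T]\,u+\frac1{2b}\sum_{i=1}^n\mathbb E\ln(1+\lambda_i)\right),$$
*where $1+\lambda_1,\dots,1+\lambda_n$ are the eigenvalues of $A_T=I+\sum_{t\in\mathcal U}\hat x_t\hat x_t^\top$. It queries $\sum_t\mathbb Ep_t$ labels in expectation.*

*Proof.* Fix an update trial $t$ and consider the five numbers
$$Q_{t-1},\qquad Q_t,\qquad y_tr_t=v_{t-1}^\top A_t^{-1}z_t,\qquad d_t=1+z_t^\top A_{t-1}^{-1}z_t,\qquad \frac{\det A_t}{\det A_{t-1}}.$$
For an invertible $P$, replace each vector $f$ by $Pf$ and each matrix $B$ by $PBP^\top$. This preserves the two update equations in Figure 2. It also preserves the five numbers, because $(Pf)^\top(PBP^\top)^{-1}(Pg)=f^\top B^{-1}g$ and both determinants are multiplied by $(\det P)^2$.

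Take $P=OA_{t-1}^{-1/2}$, with $O$ orthogonal and chosen to put $Pz_t$ on the first axis. In computing the five numbers we may thus assume $A_{t-1}=I$ and $z_t=(a,0,\dots,0)^\top$ for some real $a$. Then $d_t=1+a^2$ and $A_t=\mathrm{diag}(d_t,1,\dots,1)$, so
$$\det A_t/\det A_{t-1}=d_t. \tag{4}$$
Let $s$ be the first coordinate of $v_{t-1}$, so that $as/d_t=y_tr_t=-|r_t|$. The other coordinates contribute equally to $Q_{t-1}$ and $Q_t$, and therefore
$$Q_{t-1}-Q_t=s^2-\frac{(s+a)^2}{d_t}=\frac{a^2s^2-2as-a^2}{d_t}=d_tr_t^2+2|r_t|-\Big(1-\frac1{d_t}\Big). \tag{5}$$
The relations obtained in (4) and (5) involve only the five numbers, so they hold in the original coordinates.

By the definition of $p_t$, equation (5) says that $2b/p_t=2b+Q_{t-1}-Q_t+(1-1/d_t)$. Sum over $\mathcal U$, and use (1) and $Q_0=0$:
$$2b\,\mathbb EM=\mathbb E\Big[2bN-Q_T+\sum_{t\in\mathcal U}\Big(1-\frac1{d_t}\Big)\Big]. \tag{6}$$
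Since $1-1/d\le\ln d$, equation (4) bounds the last sum by $\ln\det A_T=\sum_i\ln(1+\lambda_i)$. Bound $2bN-Q_T$ by (2) with $A=A_T$ and $c=b$, and divide by $2b$. $\square$

**Remark 1** *The minimum over $u$ of $\|u\|^2+\sum_{t\in\mathcal U}(y_t-u^\top\hat x_t)^2$ is $N-Q_T$. Under this correspondence, (5) is a form of the identity that [3] quotes from [6]. Equation (4) supplies the quoted determinant inequality. Thus both outside results used in [3] come from the same diagonal matrix, and the least-squares interpretation is never needed.*

**Remark 2** *Since (3) is an equality, Theorem 1 loses nothing except in (2). For every $b\ge\frac12$ the bound is attained. Present the $n$ coordinate vectors, each with label $-\mathrm{SGN}(0)$. Every trial has $r_t=0$ and $p_t=1$ and is an update, so $M=n$. With $u=v_T$ and $\gamma=b+\frac12$, the bound equals $n(b-\frac12)/b+n/(2b)=n$.*

**Remark 3** *If $p_t$ is replaced by any larger probability determined before the coin is tossed, then (3) and (6) hold with "$\le$" and both mistake bounds follow as before. This covers the second-order algorithm with the rule $b/(b+|r_t|)$, considered in [4]. The proofs also apply in a reproducing kernel Hilbert space, by working in the finite-dimensional span of $u$ and the instances.*

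## 4 Conclusions and open problems

Both bounds of [3] follow from exact formulas for the expected number of mistakes, (3) and (6), by completing a square. In the second-order case one also uses $1-1/d\le\ln d$. The first formula comes from expanding $\|v+z\|^2$, and the second from expanding $(s+a)^2/(1+a^2)$.

One question raised in [3] is how to combine the mistake and label counts into a useful bound on the number of updates. Formula (3) gives $\mathbb EN=(2b\,\mathbb EM+\mathbb E\|v_T\|^2)/(2b+1)$ for the first-order algorithm, which relates updates to mistakes exactly. It does not involve the labels queried on correctly predicted trials, and our argument leaves that part of the question open.
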